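\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\diam}{\operatorname{diam}}

\title{Consensus-based optimization with regularized memory and random batches:\\
a noise threshold for almost sure global convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a time-discrete Consensus-Based Optimization (CBO) method with memory, with a fixed number $N\ge2$ of particles in dimension $d\ge2$. Personal bests follow a regularized update rule, the consensus point is computed on a random proper subset of them, and the multiplicative noise has an isotropic component, which may be arbitrarily small. The objective is a Morse function with a unique global minimizer, whose high sublevel sets are compact and convex. We assume that a particle attracted by a fixed point contracts in some fractional moment.

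For a ramp-shaped regularization we find a sharp threshold, which reverses the usual CBO condition on the noise. If the update is mean-square \emph{unstable}, the personal bests converge almost surely to the exact global minimizer, from any distinct initial positions and at any fixed finite inverse temperature. If it is strictly mean-square stable, every local minimizer traps nearby swarms with high probability. For smoother regularizations, instability of a higher moment suffices for convergence. Convergence persists when particles are discarded by any rule that keeps the population larger than the batch. No mean-field limit, noise floor or cooling schedule is used. We do not obtain a rate of convergence.
\end{abstract}

\tableofcontents

\section{Introduction}

Particle-based metaheuristics look for the minimum of a function by moving a population of candidate solutions. In Consensus-Based Optimization (CBO) \cite{pinnau}, each particle drifts towards a Gibbs-weighted average of the population and is perturbed in proportion to its distance from that average. The noise therefore switches itself off as the particles gather. This makes the method accurate, but it also allows the population to gather at the wrong point.

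Building on \cite{grassi}, Borghi, Grassi and Pareschi \cite{bgp} equipped CBO with memory, by averaging the personal bests of the particles, and with a random selection strategy that discards particles during the run. They proved that the mean-field model with a regularized memory rule reaches any prescribed accuracy. This requires a large inverse temperature $\alpha$, a minimizer in the support of the initial law, and the condition $2\lambda>\sigma^2$ between drift and noise. The effect of discarding was bounded on finite time intervals and for common noise. Their benchmark experiments lie far from this setting: they use $\lambda=0.01$ with $\sigma=0.8$ or $1.1$, and let the population drop to ten particles. Two questions arise. Can a few surviving particles still find the global minimizer? And does violating $2\lambda>\sigma^2$ help them to do so?

The available theory does not answer these questions. Mean-field results, without memory \cite{cctt,fkr} or with it \cite{hqr,riedl,hkt}, assume that the drift dominates the noise and give an accuracy that depends on $\alpha$. Results for the particle scheme reach a prescribed accuracy with a large population \cite{brv} or with well-prepared data \cite{hhk}. Almost sure consensus can hold beyond the mean-square condition \cite{ghn}, but this does not locate the limit. Premature convergence can be prevented by a noise that does not vanish at consensus \cite{bdp,fhkm,bhk}. With such a noise and a stored best point, almost sure convergence is a classical property of random search \cite{solis}.

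In this work we answer both questions for a variant of the regularized scheme of \cite{bgp} whose noise is purely multiplicative. It uses two standard devices of the CBO literature: a consensus point computed on a random batch \cite{cjlz}, and an isotropic noise component \cite{pinnau}, of any strength $\sigma_0>0$. We consider Morse functions on $\RR^d$, $d\ge2$, with a unique global minimizer and with compact convex high sublevel sets, and parameters for which the particles contract in some fractional moment. For a ramp-shaped memory rule, we prove that two particles suffice for almost sure convergence to the exact global minimizer, from any distinct starting points and for any fixed $\alpha\in[0,\infty)$, provided that
\[
\sigma^2+d\sigma_0^2>2\lambda-\lambda^2 .
\]
Under the opposite strict inequality, which is the time-discrete form of the usual condition, every local minimizer is a trap. The benchmark values of $\lambda$ and $\sigma$ in \cite{bgp} are on the convergent side when $\sigma_0$ is small.

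The proof relies on the power-law tails generated by multiplicative noise. These go back to Kesten and Goldie \cite{kesten,goldie}. Blackwell and Bratton \cite{blackwell} described them for Particle Swarm Optimization (PSO) with frozen attractors, and good performance of PSO near the margin of stability was reported in \cite{herrmann}. Here the attractors move and approach each other, so that long excursions become rarer, and we must show that they never stop. Near a local minimizer this follows from an occupation estimate. On slopes and at saddles it is more delicate, because excursions of intermediate length displace the personal bests and might merge them. We show that these displacements are asymptotically symmetric and have a tail index below one. The argument is modelled on the classical fact that a symmetric stable process of index below one does not hit points \cite{bertoin}.

Section \ref{sec:method} defines the method and compares it with earlier ones. Section \ref{sec:analysis} states the results, and Section \ref{sec:conclusions} discusses what remains open. Appendix \ref{app} contains the proofs.

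\section{Consensus-based optimization with regularized memory}
\label{sec:method}

We look for the global minimizer $x^*$ of a function $\F:\RR^d\to\RR$, where $d\ge2$. The Euclidean norm is denoted by $|\cdot|$.

\subsection{Update rule}

Particle $i=1,\dots,N$ has a position $x_i^k$ and a personal best $y_i^k$. The initial points $x_i^0=y_i^0$ are deterministic and pairwise distinct. Fix a batch size $1\le M<N$ and parameters
\[
\lambda\in(0,1],\qquad \sigma\ge0,\qquad \sigma_0>0,\qquad \alpha\in[0,\infty).
\]
At step $k$ we draw a set $B_k$ of $M$ indices uniformly at random and compute
\begin{equation}\label{eq:consensus}
\bar y^k=\frac{\sum_{j\in B_k}e^{-\alpha\F(y_j^k)}\,y_j^k}{\sum_{j\in B_k}e^{-\alpha\F(y_j^k)}} .
\end{equation}
All particles are then updated by
\begin{align}
x_i^{k+1}&=x_i^k+\lambda(\bar y^k-x_i^k)+\sigma(\bar y^k-x_i^k)\otimes\theta_i^k+\sigma_0|\bar y^k-x_i^k|\,\tilde\theta_i^k,\label{eq:x}\\
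y_i^{k+1}&=y_i^k+h\big(\F(y_i^k)-\F(x_i^{k+1})\big)\,(x_i^{k+1}-y_i^k).\label{eq:y}
\end{align}
Here $\otimes$ is the component-wise product and $\theta_i^k,\tilde\theta_i^k\sim\mathcal N(0,I)$. All batches and Gaussian vectors are independent.

\begin{assumption}[Memory]\label{ass:h}
The function $h:\RR\to[0,1]$ is non-decreasing and vanishes on $(-\infty,0]$. For some $m\ge1$ and $h_0\in(0,\infty)$, we have $h(t)/t^m\to h_0$ as $t\downarrow0$.
\end{assumption}

An example is $h(t)=\nu\tanh^m(\beta t_+)$, with any $\nu\in(0,1]$ and $\beta>0$. We call the case $m=1$ a \emph{ramp}.

\subsection{Random selection}
\label{sec:selection}

The batch in \eqref{eq:consensus} is a selection that lasts for one step. Particles may also be removed for good. A \emph{selection rule} is any procedure that discards particles after each step, using the past of the system and independent randomness, and that always keeps at least $M+1$ of them. Batches are drawn among the remaining particles. The variance-based strategy of \cite[Section 2.2]{bgp} is a selection rule if $N_{\min}>M$. So is a rule that discards the worst particles down to the same minimal number. No particles are discarded below, except in Corollary \ref{c:selection}.

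\subsection{Comparison with earlier schemes}

With $h(t)=\nu\psi(\beta t)$, rule \eqref{eq:y} is the regularized memory update of \cite[Section 4]{bgp}. The profile $\psi$ is taken there in $C^1$, which under Assumption \ref{ass:h} forces $m>1$. We also allow the ramp.

The scheme analyzed in \cite{bgp} corresponds to $M=N$ and $\sigma_0=0$. Proposition \ref{p:full} shows that the restriction $M<N$ cannot be dropped. A single batch is shared by all particles, as in the full update of \cite{cjlz}. This differs from the partition into several batches used in \cite{khjk} and in the MNIST experiments of \cite{bgp}. Both noise terms in \eqref{eq:x} vanish at consensus, so every state in which all positions and personal bests coincide is absorbing.

\section{Theoretical analysis}
\label{sec:analysis}

\subsection{Moment exponents}

In law, \eqref{eq:x} is equivalent to
\begin{equation}\label{eq:linear}
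x_i^{k+1}=\bar y^k+A_i^k(x_i^k-\bar y^k),
\end{equation}
where the $A_i^k$ are independent copies of $A=(1-\lambda)I+\sigma\operatorname{diag}(\theta)+\sigma_0\Theta$. The vector $\theta$ and the matrix $\Theta$ have independent standard normal entries. From now on we use \eqref{eq:linear}. For $p\ge0$ and independent copies $A_l$ of $A$, let
\[
\Lambda(p)=\lim_{n\to\infty}\frac1n\log\EE|A_n\cdots A_1z|^p,\qquad z\ne0 .
\]
By Lemma \ref{l:V}, the limit exists and does not depend on $z$. The function $\Lambda$ is convex, $\Lambda(0)=0$, and $\Lambda(p)\to\infty$ as $p\to\infty$. Computing $\EE|Az|^2$ gives
\begin{equation}\label{eq:Lambda2}
\Lambda(2)=\log\big((1-\lambda)^2+\sigma^2+d\sigma_0^2\big).
\end{equation}

\begin{assumption}[Fractional stability]\label{ass:stab}
There is $p>0$ with $\Lambda(p)<0$.
\end{assumption}

\begin{remark}\label{r:parameters}
Let $\xi\sim\mathcal N(0,1)$ and $p\in(0,1]$. By subadditivity of $t\mapsto t^p$,
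\[
\EE\sum_\ell|(Az)_\ell|^p\le\big(\EE|1-\lambda+\sigma\xi|^p+d\sigma_0^p\,\EE|\xi|^p\big)\sum_\ell|z_\ell|^p .
\]
Taking $p$ small, we see that Assumption \ref{ass:stab} holds if $\EE\log|1-\lambda+\sigma\xi|<0$ and $\sigma_0$ is small in terms of $\lambda,\sigma,d$. For $\sigma>0$ this expectation equals $\frac12\log(2\sigma^2)+\frac12\EE\Psi(\frac12+Y)$, where $\Psi$ is the digamma function and $Y$ is Poisson with mean $(1-\lambda)^2/(2\sigma^2)$. For $\lambda=0.01$ it is about $-0.25$ at $\sigma=0.8$ and about $-0.18$ at $\sigma=1.1$. In both cases $\Lambda(2)>0$.
\end{remark}

\subsection{Almost sure global convergence}

\begin{assumption}[Objective]\label{ass:F}
The function $\F\in C^2(\RR^d)$ satisfies:
\begin{enumerate}[label=A\arabic*]
\item it has a unique global minimizer $x^*$;
\item its Hessian is invertible at every critical point;
\item the set $\{\F\le l\}$ is compact and convex for all large $l$.
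\end{enumerate}
\end{assumption}

Condition A3 serves to keep the personal bests bounded. Nothing is assumed about the number, depth or position of the local minima.

\begin{theorem}[Global convergence]\label{t:main}
Let Assumptions \ref{ass:h}, \ref{ass:stab} and \ref{ass:F} hold, and suppose that $\Lambda(m+1)>0$. Then, for all $1\le M<N$, all $\alpha\in[0,\infty)$ and all pairwise distinct initial points,
\[
y_i^k\to x^*\quad(i=1,\dots,N)\qquad\text{and}\qquad\bar y^k\to x^*\qquad\text{almost surely}.
\]
The positions $x_i^k$ converge to $x^*$ in probability.
\end{theorem}

The theorem follows from two statements about the size of the swarm,
\[
s_k=\diam\{x_1^k,\dots,x_N^k,y_1^k,\dots,y_N^k\}.
\]

\begin{proposition}[Collapse or capture]\label{p:capture}
Under Assumptions \ref{ass:h}, \ref{ass:stab} and \ref{ass:F}, almost surely $s_k\to0$ or all personal bests converge to $x^*$.
\end{proposition}

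\begin{proposition}[No collapse]\label{p:collapse}
Under the assumptions of Theorem \ref{t:main}, $\PP(s_k\to0)=0$.
\end{proposition}

Thus the positions concentrate at $x^*$ in probability, while almost every run contains infinitely many excursions of macroscopic length. Weaker noise changes the outcome.

\begin{theorem}[Trapping]\label{t:trap}
Let Assumptions \ref{ass:h} and \ref{ass:F} hold, and suppose that $\Lambda(2m)<0$. For every local minimizer $x^\dagger$ and every $\ve>0$ there is $\delta_0>0$ with the following property. If all particles start within distance $\delta_0$ of $x^\dagger$, then with probability at least $1-\ve$ all positions and personal bests stay within distance $\ve$ of $x^\dagger$ forever.
\end{theorem}

For $m=1$ the exponents in the two theorems agree, and \eqref{eq:Lambda2} gives the threshold.

\begin{corollary}[Sharp threshold]\label{c:threshold}
Let Assumptions \ref{ass:h}, \ref{ass:stab} and \ref{ass:F} hold with $m=1$. Suppose that $\F$ has a local minimizer other than $x^*$ and that $\Lambda(2)\ne0$. Then $\bar y^k\to x^*$ almost surely for every choice of distinct initial points if and only if
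\[
\sigma^2+d\sigma_0^2>2\lambda-\lambda^2 .
\]
\end{corollary}

\begin{remark}\leavevmode
\begin{itemize}
\item The threshold does not depend on $\F$, $N$, $M$ or $\alpha$. The value $\alpha=0$ is allowed, and the Laplace principle plays no role.
\item By convexity, $\Lambda(2)>0$ implies $\Lambda(m+1)>0$ for every $m\ge1$. So Theorem \ref{t:main} covers all memory rules of Assumption \ref{ass:h} at the parameter values of Remark \ref{r:parameters}.
\item Since $\Lambda(p)\to\infty$, any parameters satisfying Assumption \ref{ass:stab}, mean-square stable ones included, give global convergence once $m$ is large enough.
\end{itemize}
\end{remark}

\subsection{The role of random selection}

\begin{corollary}[Discarding particles]\label{c:selection}
Under the assumptions of Theorem \ref{t:main} and for any selection rule, the consensus point and the personal bests of the surviving particles converge to $x^*$ almost surely.
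\end{corollary}

Permanent selection thus leaves the limit unchanged. The temporary selection in \eqref{eq:consensus}, on the other hand, is needed.

\begin{proposition}[Full batches can freeze]\label{p:full}
Let Assumptions \ref{ass:h} and \ref{ass:stab} hold, but take $M=N$. If $\F(\bar y^0)>\max_i\F(y_i^0)$, then with positive probability no personal best ever moves.
\end{proposition}

\section{Conclusions}
\label{sec:conclusions}

With regularized memory, random batches and non-degenerate multiplicative noise, a fixed swarm can find the exact global minimizer almost surely, wherever it starts. For a ramp, within the class of objectives and the stability range considered here, this happens on the side of the mean-square threshold that the mean-field theory excludes.

Several cases remain open. We have not treated the critical value $\Lambda(2)=0$, or the range $\Lambda(m+1)\le0\le\Lambda(2m)$ for $m>1$. Our proof does not cover purely anisotropic noise, several simultaneous batches, or the unregularized personal best. Finally, the result is asymptotic. It gives no bound on the time needed to reach the global basin, which may be very long.

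\appendix

\section{Proofs}
\label{app}

\subsection{Notation and auxiliary lemmas}

Fix a compact convex sublevel set $K$ of $\F$ containing the initial personal bests. A personal best only moves towards a better point, so it never leaves a convex sublevel set. In particular it stays in $K$. The constants $c,C>0$ may change from line to line and depend on $\F$, $K$ and the parameters of the method. We write $\EE_k$ and $\PP_k$ for conditioning on the history up to the state at time $k$, before $B_k$ is drawn. Set
\[
r_k=\diam\{y_1^k,\dots,y_N^k\},\qquad \Xi_k=1+2\max_i\|A_i^k\| .
\]
The variable $\Xi_k$ has all moments and is independent of the past and of $B_k$. The convex hull of the points $y_j^k$ and $x_j^{k+1}$ has diameter at most $\Xi_ks_k$ and contains all $y_j^{k+1}$. Since $h(t)\le Ct_+^m$ and $\F$ is Lipschitz on $K$,
\begin{equation}\label{eq:step}
|y_i^{k+1}-y_i^k|\le C|x_i^{k+1}-y_i^k|^{m+1}\le C(\Xi_ks_k)^{m+1}.
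\end{equation}
We often use that $Az$ is Gaussian, with mean $(1-\lambda)z$ and covariance between $c|z|^2I$ and $C|z|^2I$.

By A2, the set $K$ contains finitely many critical points. Call a state \emph{admissible} if the positions are pairwise distinct and each local minimizer in $K$ lies on at most one of the segments $[x_i,y_i]$. The initial state is admissible, and admissibility is preserved almost surely. Indeed, given the batch, at most one position equals $\bar y^k$. That position does not move, and the other new positions are independent and have densities. So positions remain distinct. Since $d\ge2$, a given point outside $[x_i^k,y_i^k]$ is almost surely outside $[x_i^{k+1},y_i^k]\supset[x_i^{k+1},y_i^{k+1}]$. We prove Propositions \ref{p:capture} and \ref{p:collapse} for every admissible initial state. Note that $s_k>0$ for all $k$.

\begin{lemma}\label{l:V}
The function $\Lambda$ is well defined and convex, and $\Lambda(p)\to\infty$. For $p>0$ there is an even, $p$-homogeneous function $V_p$, continuous and positive away from $0$, such that $\EE V_p(Az)=e^{\Lambda(p)}V_p(z)$. With constants depending on $p$,
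\begin{align}
\EE V_p(Az+(I-A)w)&\le(1-c)V_p(z)+C|w|^p&&\text{if }\Lambda(p)<0,\label{eq:down}\\
\EE V_p(Az+(I-A)w)&\ge(1+c)V_p(z)&&\text{if }\Lambda(p)>0\text{ and }|w|\le c|z|.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
Consider the operator that maps a continuous function $v$ on the unit sphere to $e\mapsto\EE[|Ae|^pv(Ae/|Ae|)]$. It has a continuous, strictly positive kernel. By Jentzsch's theorem \cite{jentzsch}, such an operator has a strictly positive eigenfunction, unique up to a factor. Uniqueness makes it even. Let $V_p$ be its homogeneous extension. Since $V_p\asymp|\cdot|^p$, the limit $\Lambda(p)$ exists and the eigenvalue is $e^{\Lambda(p)}$. Convexity follows from H\"older's inequality, and $\Lambda(p)\ge\log\inf_{|e|=1}\EE|Ae|^p\to\infty$. The left-hand side of \eqref{eq:down} and \eqref{eq:up} is continuous and $p$-homogeneous in $(z,w)$, and equals $e^{\Lambda(p)}V_p(z)$ at $w=0$. This gives both inequalities.
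\end{proof}

Under Assumption \ref{ass:stab} we fix $p_0\in(0,1]$ with $\Lambda(p_0)<0$, so that
\begin{equation}\label{eq:decay}
\EE\|A_n\cdots A_1\|^{p_0}\le Ce^{-cn}.
\end{equation}
If also $\Lambda(m+1)>0$, then $\Lambda$ has a unique positive zero $\kappa$. We have $p_0<\kappa<m+1$, and $\Lambda>0$ on $(\kappa,\infty)$. We write $V=V_\kappa$.

\begin{lemma}\label{l:batch}
Let $\ell_i=\max_j|x_i^k-y_j^k|>0$. There is a batch such that, conditionally on drawing it, $x_i^{k+1}$ has density at least $c_L\ell_i^{-d}$ on the ball $B(x_i^k,L\ell_i)$, for every $L>0$.
\end{lemma}

\begin{proof}
Let $v_j=e^{-\alpha\F(y_j^k)}(y_j^k-x_i^k)$. Since $1\le M<N$, the linear map $(v_j)_j\mapsto(\sum_{j\in B}v_j)_{|B|=M}$ is injective. So $|\sum_{j\in B}v_j|\ge c\max_j|v_j|$ for some $B$. The weights are bounded above and below on $K$. Hence this batch gives $c\ell_i\le|x_i^k-\bar y^k|\le\ell_i$, and the claim follows from \eqref{eq:linear}.
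\end{proof}

Each batch has probability $\binom NM^{-1}$. Note also that $\ell_i\ge r_k/2$ for all $i$, and that $\max_i\ell_i\ge s_k/2$.

\begin{lemma}[Occupation estimate]\label{l:occ}
Under the assumptions of Theorem \ref{t:main}, for every $p>\kappa$ there are $\rho_p,C_p>0$ such that, for $\rho\le\rho_p$ and every initial state with personal bests in $K$,
\[
\EE\sum_{k<T_\rho}s_k^p\le C_p\,\rho^p,\qquad T_\rho=\inf\{k:s_k>\rho\}.
\]
\end{lemma}

\begin{proof}
Let $\Phi=\sum_i(V_p(x_i-y_1)-Lr^p)_+$, where $L$ is so large that $V_p(z)\ge Lr^p$ and $|w|\le r$ imply \eqref{eq:up}. First update the positions only. With $z=x_i^k-y_1^k$ and $w=\bar y^k-y_1^k$, we have $x_i^{k+1}-y_1^k=A_i^kz+(I-A_i^k)w$ and $|w|\le r_k$.

If $V_p(z)\ge Lr_k^p$, the $i$-th term gains at least $cV_p(z)$ in expectation. Otherwise the term is zero and $\ell_i\asymp r_k$. By Lemma \ref{l:batch}, it then becomes larger than $r_k^p$ with probability at least $c$. In both cases the gain is at least $c(|z|+r_k)^p$. So $\Phi$ gains at least $2c_0s_k^p$, for some $c_0>0$.

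By \eqref{eq:step}, the personal bests then move by at most $\min\{1,C(\Xi_ks_k)^m\}\,\Xi_ks_k$. The function $\Phi$ is continuous, translation invariant and $p$-homogeneous. Hence this move changes it by at most $(\Xi_ks_k)^p\omega(\Xi_ks_k)$, where $\omega$ is bounded and $\omega(0+)=0$. It follows that $\EE_k\Phi_{k+1}\ge\Phi_k+c_0s_k^p$ whenever $s_k\le\rho_p$.

We may assume $s_0\le\rho$. For $\tau=T_\rho\wedge n$ and $L'\ge1$, we use $s_{k+1}\le\Xi_ks_k$ to get
\[
c_0\,\EE\sum_{k<\tau}s_k^p\le\EE\Phi_\tau\le C\,\EE s_\tau^p\le C(L'\rho)^p+C\,\EE[\Xi_0^p;\Xi_0>L']\;\EE\sum_{k<\tau}s_k^p .
\]
For large $L'$ the last term can be absorbed on the left. Then let $n\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{p:capture}}

For small $\eta>0$ the sets $U_\eta=\{\F\le\F(x^*)+\eta\}$ are convex, and they shrink to $x^*$ as $\eta\downarrow0$. Personal bests never leave them. So it suffices to fix a small $\eta$ and show that, almost surely on $\{s_k\not\to0\}$, all personal bests enter $U_\eta$.

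\medskip\noindent\textbf{Step 1.} \emph{From a state with $\ve\le s\le1/\ve$, this happens with probability at least $c(\ve,\eta)>0$.}

Choose $\delta>0$ with $B(x^*,2\delta)\subset U_{\eta/4}$ and $\operatorname{dist}(U_{\eta/2},U_\eta^c)\ge\delta$. We prescribe a bounded number of steps, and stop as soon as all personal bests are in $U_\eta$. In each step we send one particle into $B(x^*,\delta)$ and require $\|A_j^k\|\le2$ for the others. The positions then stay bounded. By Lemma \ref{l:batch}, each step has probability bounded below, as long as $\ell_i$ is bounded below for the chosen particle $i$.

Start with a particle that has $\ell_i\ge\ve/2$. Once it is in $B(x^*,\delta)$, it has $\ell_i\ge\delta$, so we can keep it there. While $y_i\notin U_{\eta/2}$, each step reduces $|y_i-x^*|$ by at least $h(\eta/4)\delta$. So $y_i$ enters $U_{\eta/2}$ in a bounded number of steps. From then on $r_k\ge\delta$ until we stop, hence $\ell_j\ge\delta/2$ for every $j$. We treat the other particles in the same way, one after another.

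\medskip\noindent\textbf{Step 2.} \emph{Almost surely on $\{s_k\not\to0\}$, there is $\ve>0$ such that $\ve\le s_k\le1/\ve$ infinitely often.}

By \eqref{eq:down}, $\sup_k\EE s_k^{p_0}<\infty$, so $\liminf s_k<\infty$ almost surely. If the claim fails on a path with $s_k\not\to0$, the limit points of $s_k$ are therefore exactly $0$ and $\infty$. For every $L$, there are then infinitely many $k$ with $s_k\le1$ and $s_{k+1}>L$.

Suppose $s_k\le1$, condition on the batch, and set $\varsigma=\max_i|x_i^k-\bar y^k|\le1$. If $\varsigma=0$, then $s_{k+1}\le1$. Otherwise, for large $L$, the event $s_{k+1}>L$ has probability at most $Ce^{-cL^2/\varsigma^2}$. On the other hand, with probability at least $ce^{-C/\varsigma^2}$, the farthest particle lands at a distance between $\diam K+1$ and $\diam K+2$ from $\bar y^k$, and the others land within distance $2$ of $\bar y^k$. So for a large fixed $L$,
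\[
\PP_k(s_{k+1}>L)\le C\,\PP_k(1\le s_{k+1}\le L)\qquad\text{on }\{s_k\le1\}.
\]
By the conditional Borel--Cantelli lemma, almost every path as above has $1\le s_k\le L$ infinitely often. This is a contradiction.

Steps 1 and 2 and L\'evy's zero--one law prove the proposition. \qed

\subsection{Excursions of a free particle}

In this subsection and the next, the assumptions of Theorem \ref{t:main} are in force. The \emph{free chain} is $Z^l=A_l\cdots A_1Z^0$. It tends to $0$ almost surely by \eqref{eq:decay}. Write $PU(z)=\EE U(Az)$. If $U$ is measurable and $|U|\le|\cdot|^p$, differentiating the Gaussian density gives $|\nabla PU(z)|\le C|z|^{p-1}$. We use this when $|z-z'|\le|z|/2$, and the bound $|PU|\le C|\cdot|^p$ otherwise, to get
\begin{equation}\label{eq:holder}
|PU(z)-PU(z')|\le C|z-z'|^{\chi}(|z|+|z'|)^{p-\chi},\qquad0<\chi\le\min\{1,p\}.
\end{equation}
In particular this applies to $V=PV$.

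Let $\tau=\inf\{l\ge0:|Z^l|\ge1\}$. For $f$ defined on $\{|z|\ge1\}$, set $W_f(z)=\EE_z[f(Z^\tau);\tau<\infty]$. Then $W_f=f$ on $\{|z|\ge1\}$ and $W_f=PW_f$ on $\{|z|<1\}$. The next lemma is a renewal theorem of the kind used in \cite{kesten,goldie}.

\begin{lemma}\label{l:renewal}
There are $\chi\in(0,p_0]$ and an even probability measure $\pi$ on $\{|z|\ge1\}$, with $\pi(V)<\infty$, such that for all $z$ and all $|f|\le V$,
\begin{equation}\label{eq:renewal}
\Big|W_f(z)-\frac{\pi(f)}{\pi(V)}V(z)\Big|\le C|z|^{\kappa+\chi}.
\end{equation}
Moreover, $W_1(z)\asymp\min\{1,|z|^\kappa\}$.
\end{lemma}

\begin{proof}
For $|z|<1$ and $p\ge p_0$, \eqref{eq:decay} gives
\[
\EE_z[|Z^\tau|^p;\tau<\infty]\le C_p\sum_l\EE_z[|Z^l|^p;l<\tau]\le C_p\sum_l\EE_z|Z^l|^{p_0}\le C_p .
\]
So the martingale $V(Z^{l\wedge\tau})$ is uniformly integrable, and $W_V=V$. Hence $Qg(z)=W_{gV}(z/2)/V(z/2)$ defines a Markov kernel on $\{|z|\ge1\}$. By scaling and the strong Markov property,
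\[
Q^ng(z)=W_{gV}(2^{-n}z)/V(2^{-n}z).
\]
From $|z|\ge2$, the kernel $Q$ moves to $z/2$. From the annulus $\mathcal A=\{1\le|z|<2\}$, it has bounded first moment and dominates a fixed multiple of Lebesgue measure on $\mathcal A$. Therefore $\int|w|\,Q(z,dw)\le|z|/2+C$. Also, for each bounded set and all large $n$, the measures $Q^n(z,\cdot)$ with $z$ in that set dominate a common non-zero measure.

Under these two conditions, Harris' theorem \cite{hm} gives a unique invariant probability $\tilde\pi$, and $\|Q^n(z,\cdot)-\tilde\pi\|_{\rm TV}\le C|z|2^{-\chi n}$ for some $\chi\in(0,p_0]$. By uniqueness, $\tilde\pi$ is even. Let $\pi$ be proportional to $\tilde\pi/V$. Every $0<|z|<1$ lies in some $2^{-n}\mathcal A$, so the choice $g=f/V$ proves \eqref{eq:renewal} for such $z$. For $|z|\ge1$ the estimate is trivial. The last claim follows from \eqref{eq:renewal} for small $z$, and from a single Gaussian step for the remaining $|z|<1$.
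\end{proof}

Let $q\ge m+1$. Let $\mathcal J$ be a family of continuous, positively $q$-homogeneous maps $J(z)=j(z)z$ with $j\not\equiv0$, compact for locally uniform convergence. For $J\in\mathcal J$ define
\[
D_n=\sum_{l=1}^nJ(Z^l),\qquad D=D_\infty .
\]
Later, $D$ will be the rescaled displacement of a personal best during an excursion. By \eqref{eq:decay},
\begin{equation}\label{eq:Dtail}
\EE_z\Big(\sum_{l>n}|J(Z^l)|\Big)^{p_0/q}\le Ce^{-cn}|z|^{p_0},\qquad n\ge0.
\end{equation}
Fix $a\in(\kappa/q,1)$ and $\gamma=(a-\kappa/q)/(2a)$. Because $a<1$,
\[
\int_0^\infty\log|1-v^2|\,v^{-1-a}\,dv=\frac{\pi}{a}\cot\frac{\pi a}2>0,
\]
where $\pi$ denotes the number in this formula only. So we can fix $\vartheta_0\in(0,1/4)$ such that the function
\[
\phi(v)=\tfrac12\log|1-v^2|-|1-v|^{-1/2}\one_{\{|1-v|<\vartheta_0\}}
\]
still satisfies $\int_0^\infty\phi(v)v^{-1-a}dv>0$.

\begin{lemma}\label{l:D}
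The following hold uniformly over $J\in\mathcal J$ and unit vectors $e$.
\begin{enumerate}[(i)]
\item $\PP_z(|w+e\cdot D_n|\ge1)\ge c$ for all $1/3\le|z|\le2$, $w\in\RR$ and $1\le n\le\infty$.
\item $\PP_\pi(|e\cdot D|\ge u)\ge cu^{-\kappa/q}$ for $u\ge1$.
\item If $\ve$ is small, the set of $t\in[\ve,\ve^\gamma]$ with $\EE_\pi\phi(t|e\cdot D|)\ge t^a$ has positive Lebesgue measure.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By compactness there is a ball, with radius bounded below and centre bounded above, on which $|e\cdot J|\ge4$. By \eqref{eq:Dtail}, a chain started in a small ball $B(0,\delta)$ has $\sum_{l\ge0}|J(Z^l)|\le1$ with probability at least $1/2$. Sending $Z^1$ into $B(0,\delta)$ shows that $|e\cdot D_n|\le1$ with probability at least $c$. Sending $Z^1$ into the first ball and $Z^2$ into $B(0,\delta)$ shows the same for $|e\cdot D_n|\ge3$. Use the first event if $|w|\ge2$ and the second one otherwise.

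(ii) By Lemma \ref{l:renewal} and scaling, the chain reaches $\{|z|\ge u^{1/q}\}$ with probability at least $cu^{-\kappa/q}$. At that time apply (i), rescaled by the current value of $|Z^l|$.

(iii) Let $I(u)=\int_u^\infty\phi(v)v^{-1-a}dv$. We have $I(0)>0$ and $\phi\le0$ on $(0,\sqrt2)$, while $\phi$ is positive and increasing on $(\sqrt2,\infty)$. Hence $I(u)\ge c\min\{1,u^{-a}\}$. Put $Y=|e\cdot D|$. By \eqref{eq:Dtail}, $\EE_\pi\log^+Y\le C$, which justifies Fubini's theorem in
\[
\int_\ve^\infty\EE_\pi\phi(tY)\,t^{-1-a}dt=\EE_\pi[Y^aI(\ve Y)]\ge c\,\EE_\pi\min\{Y,1/\ve\}^a\ge c\,\ve^{-2a\gamma}.
\]
The last inequality uses (ii). Since $\phi\le\log^+$, the range $t>\ve^\gamma$ contributes at most $C\ve^{-a\gamma}$. If the claim failed, the range $[\ve,\ve^\gamma]$ would contribute at most $\log(1/\ve)$. This is impossible for small $\ve$.
\end{proof}

\subsection{Proof of Proposition \ref{p:collapse}}

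Apply Lemma \ref{l:occ} with $p=m+1$ from each deterministic time. It shows that, almost surely on $\{s_k\to0\}$,
\begin{equation}\label{eq:summable}
\sum_k(\Xi_ks_k)^{m+1}<\infty .
\end{equation}
By \eqref{eq:step}, all positions and personal bests then converge to a common point $x^\infty\in K$. We rule out every possible type of limit.

\subsubsection*{Local minimizers}

Let $x^\dagger$ be a local minimizer, possibly $x^*$. By admissibility there is a particle $i$ such that $\delta_k=|y_i^k-x^\dagger|$ is almost surely positive for all $k$. Suppose $x^\infty=x^\dagger$. Near $x^\dagger$ we have $\F-\F(x^\dagger)\asymp|\cdot-x^\dagger|^2$. So for large $k$, a position $x_i^{k+1}$ that improves on $y_i^k$ lies within $C\delta_k$ of $x^\dagger$, and the improvement is at most $C\delta_k\Xi_ks_k$. Since $m\ge1$,
\[
\delta_{k+1}\ge\delta_k\big(1-C(\Xi_ks_k)^{m+1}\big).
\]
By \eqref{eq:summable}, $\delta_k$ does not tend to zero. This is a contradiction.

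\subsubsection*{Slopes and saddles: setting}

The two remaining cases are treated in parallel.
\begin{itemize}
\item[(R)] \emph{Regular points.} Fix $g_0>0$ and $\mathcal O=\{x\in K:|\nabla\F(x)|\ge g_0\}$. Put $q=m+1$ and $R_k=r_k$. For a base point $o\in\mathcal O$, let $J(z)=h_0(-\nabla\F(o)\cdot z)_+^m\,z$. We always take for $o$ the value of $y_1$ at the start of the time interval under consideration.
\item[(S)] \emph{A critical point $o$ that is not a local minimizer.} Put $q=2m+1$, $R_k=\max_j|y_j^k-o|$ and $J(z)=h_0(-\frac12z\cdot\nabla^2\F(o)z)_+^m\,z$. This map is odd, and it is non-zero by A2.
\end{itemize}
The proof for (S) uses the conclusion for (R) once, in Lemma \ref{l:launch}(a). In both cases Lemma \ref{l:D} applies to the maps $J$, and $r_k\le2R_k$. With $v=|x_i^{k+1}-y_i^k|$ we have
\begin{equation}\label{eq:stepq}
|y_i^{k+1}-y_i^k|\le Cv^q+CR_kv^{m+1}.
\end{equation}
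In case (R) this follows from \eqref{eq:step}. In case (S) it holds because the improvement in $\F$ is at most $C(R_k+v)v$.

We need the following \emph{local approximation}. Let $\rho\to0$, and consider initial states for which $(x_i^0-o)/\rho$ and $(y_i^0-o)/\rho^q$ are tight. Let $Z_i$ be the free chain started at $(x_i^0-o)/\rho$ and driven by the matrices of particle $i$. Then, for each fixed $n$,
\begin{equation}\label{eq:local}
\frac{x_i^n-o}\rho-Z_i^n\to0,\qquad\frac{y_i^n-y_i^0}{\rho^q}-\sum_{l=1}^nJ(Z_i^l)\to0\qquad\text{in probability}.
\end{equation}
This follows by induction on $n$. For the first limit, use \eqref{eq:linear} and $(\bar y^l-o)/\rho\to0$. For the second, Taylor's formula and Assumption \ref{ass:h} show that $\rho^{-q}h(\F(y)-\F(x))(x-y)-J((x-o)/\rho)\to0$ whenever $(x-o)/\rho$ is bounded and $(y-o)/\rho\to0$. All of this is uniform in the base point.

Define the potential
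\[
\hat R_k=R_k+s_k^q>0 .
\]
For a small $\bar R$, let $\zeta$ be the first time $k$ at which one of the following occurs: $\hat R_k>\bar R$; the last update \eqref{eq:y} used a value $h>1/2$; or, in case (R), $y_1^k\notin\mathcal O$. We will prove that
\begin{equation}\label{eq:goal}
\zeta<\infty\quad\text{almost surely, from every admissible state.}
\end{equation}
This excludes the corresponding limits. Indeed, suppose that the swarm converges to a point where $|\nabla\F|>g_0$, or to $o$ in case (S), and that \eqref{eq:summable} holds. Then the process restarted at a large enough time has $\zeta=\infty$. Only countably many starting times, values of $g_0$ and points $o$ have to be considered.

We first choose a small $\ve$ and then $\bar R=\bar R(\ve)$. The constants $c,C$ depend on neither. The symbol $o(1)$ refers to $\bar R\to0$ at fixed $\ve$, uniformly in the state. Put
\[
b=1+q/p_0,\qquad n=\lceil\log^2\ve\rceil,
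\]
and call a state \emph{calm} if $s^q\le\ve^bR$.

\begin{lemma}\label{l:recover}
On $\{k<\zeta\}$ the following hold.
\begin{enumerate}[(i)]
\item $\PP_k(\hat R_{k+1}\le u\hat R_k)\le Cu^c$ for $0<u\le1$.
\item If the state at time $k$ is not calm, the state at time $k+n$ is calm with probability at least $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that $u$ is small. Condition on the batch and let $\varsigma=\max_i|x_i^k-\bar y^k|$, attained at $i$. Suppose first that $\varsigma^q\ge\sqrt u\,\hat R_k$. For $j\ne i$, the vector $x_i^{k+1}-x_j^{k+1}$ has density at most $C\varsigma^{-d}$. So $s_{k+1}^q\le u\hat R_k$ has probability at most $Cu^{d/(2q)}$.

Now suppose that $\varsigma^q<\sqrt u\,\hat R_k$. Then $s_k\le2\varsigma+2R_k$ implies $R_k\ge\hat R_k/2$. Outside an event of probability $Cu$ we have $\Xi_k^q\le u^{-1/4}$. In that case
\[
|x_j^{k+1}-y_j^k|^q\le(\Xi_k\varsigma+2R_k)^q\le C(u^{1/4}+\bar R^{q-1})\hat R_k\qquad\text{for all }j.
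\]
By \eqref{eq:stepq}, every personal best moves by at most $\hat R_k/8$. Hence $R_{k+1}\ge\hat R_k/4>u\hat R_k$.

(ii) Take $\rho=s_k$. Since $R_k<\ve^{-b}\rho^q$, the approximation \eqref{eq:local} applies. All $|Z_j^0|$ are at most $2$, and some $|Z_i^0|$ is at least $1/3$. We have $R_{k+n}\ge|y_i^{k+n}-y_j^{k+n}|$ for $j\ne i$ in case (R), and $R_{k+n}\ge|y_i^{k+n}-o|$ in case (S). Condition on the other free chains and apply Lemma \ref{l:D}(i) to $Z_i$. This gives $R_{k+n}\ge\rho^q/2$ with probability at least $c-o(1)$. By \eqref{eq:decay} and \eqref{eq:local}, $s_{k+n}^q\le\ve^b\rho^q/2$ outside an event of probability $C\ve^{-b}e^{-cn}+o(1)$, which is small for small $\ve$.
\end{proof}

\subsubsection*{The first long excursion}

Start at time $0<\zeta$ from a calm state, and write $R=R_0$. In case (R), mark two particles $i_+,i_-$ such that $y_{i_+}^0-y_{i_-}^0=Re$ with $|e|=1$. In case (S), mark one particle $i_+$ such that $y_{i_+}^0-o=Re$ with $|e|=1$. Draw $t$ uniformly from the set in Lemma \ref{l:D}(iii), independently of the dynamics, and condition on it. Put
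\[
\rho=(tR)^{1/q},\qquad\delta=3R/\rho=o(1),\qquad z_i^k=\frac{x_i^k-\bar y^{k-1}}\rho,\qquad\Delta^k=\frac{\bar y^k-\bar y^{k-1}}\rho,
\]
with $\bar y^{-1}=y_1^0$. Then
\[
z_i^{k+1}=A_i^k(z_i^k-\Delta^k),\qquad|z_i^0|^{p_0}\le\ve .
\]
Let $T\ge1$ be the first time $k$ at which $\max_i|z_i^k|\ge1$ or $\max_j|y_j^k-y_j^0|>R/8$. Define
\[
\Omega_i=\{|z_i^T|\ge1\},\qquad\mathcal E=\frac1R\sum_{k<T}\max_j|y_j^{k+1}-y_j^k| .
\]
If no $\Omega_i$ occurs, then $\mathcal E>1/8$. The next lemma says that, up to errors of order $t$, exactly one particle leaves, and it does so with law $\pi$.

\begin{lemma}\label{l:launch}
If $\bar R$ is small, then:
\begin{enumerate}[(a)]
\item $T<\infty$ almost surely, $\EE\mathcal E\le Ct$ and $\EE|z_i^T|^\kappa\le C$.
\item $\EE[\min\{1,|z_j^T|^{p_0}\};\Omega_i]\le Ct$ for $i\ne j$.
\item With $w_i=\EE V(z_i^T)/\pi(V)$, we have $|\EE[f(z_i^T);\Omega_i]-w_i\pi(f)|\le Ct$ for all $|f|\le1$.
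\item In case (R), $|w_i-w_j|\le Ct$ for all $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k<T$ we have $|\Delta^k|\le\delta$, $s_k\le3\rho$ and $3R/4\le R_k\le2R$. Let $u_k=\max_i|z_i^k|+|\Delta^k|$. Then $u_0\le2s_0/\rho$ and $u_{k+1}\le2\Xi_ks_k/\rho$. Lemma \ref{l:occ} therefore gives
\begin{equation}\label{eq:occ}
\EE\sum_{k<T}\big(u_k^p+(\Xi_ks_k/\rho)^p\big)\le C_p
\end{equation}
for each of the finitely many $p>\kappa$ used below. In particular $\EE\sup_{k\le T}|z_i^k|^p\le C_p$, which justifies optional stopping in the rest of the proof.

\medskip\noindent\textbf{(a)} On $\{T=\infty\}$, \eqref{eq:occ} forces $s_k\to0$. In case (R) this contradicts $s_k\ge3R/4$. In case (S) the swarm would converge to a point at distance between $3R/4$ and $2R$ from $o$. Such a point is regular, so this event is null by case (R). Next, \eqref{eq:stepq} and \eqref{eq:occ} give $\EE\mathcal E\le C\rho^q/R+C\rho^{m+1}\le Ct$. The moment bound was noted above.

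\medskip\noindent\textbf{(b)} Write $W=W_1$. Given the past and the batch, the expectation of $W(z_i^{k+1})W(z_j^{k+1})$ is $PW(z_i^k-\Delta^k)\,PW(z_j^k-\Delta^k)$. For $k<T$, by \eqref{eq:holder}, this differs from $W(z_i^k)W(z_j^k)$ by at most $C\delta^{\chi/2}u_k^{2\kappa-\chi/2}$. Since $2\kappa-\chi/2>\kappa$, \eqref{eq:occ} yields
\begin{equation}\label{eq:product}
\EE[W(z_i^T)W(z_j^T)]\le C\ve^{2\kappa/p_0}+o(1).
\end{equation}
Now use $W\asymp\min\{1,|\cdot|^\kappa\}$, Jensen's inequality and $\ve\le t$.

\medskip\noindent\textbf{(c)} Let $U=W_f-\pi(f)V/\pi(V)$. Then $PU=U$ on the open unit ball, and $|U|\le C|\cdot|^{\kappa+\chi}$ by \eqref{eq:renewal}. By \eqref{eq:holder} and \eqref{eq:occ},
\[
|\EE U(z_i^T)|\le|U(z_i^0)|+C\delta^{\chi/2}\,\EE\sum_{k<T}u_k^{\kappa+\chi/2}\le C\ve+o(1).
\]
So $\EE W_f(z_i^T)=w_i\pi(f)+O(t)$. On $\Omega_i$ we have $W_f(z_i^T)=f(z_i^T)$. The complement of $\Omega_i$ contributes at most $\PP(\mathcal E>1/8)+\sum_{j\ne i}\EE[W(z_i^T)W(z_j^T)]$, which is $O(t)$ by (a) and \eqref{eq:product}.

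\medskip\noindent\textbf{(d)} Since $PV=V$,
\[
\EE V(z_i^T)=V(z_i^0)+\EE\sum_{k<T}S_i^k,\qquad S_i^k=V\Big(\frac{x_i^k-\bar y^k}\rho\Big)-V\Big(\frac{x_i^k-\bar y^{k-1}}\rho\Big).
\]
As $V(z_i^0)\le C\ve$, it suffices to prove that $\EE\sum_{k<T}(S_i^k-S_j^k)=o(1)$. We compare $S_i^k$ with a variable whose conditional law does not depend on $i$.

Let $\eta=\chi/(8\kappa)\le1/8$, $p=\kappa+\eta\chi/2$ and $v_k=u_k+\delta$. In case (R) we have $s_k/\rho\ge\delta/4$ for $k<T$. So \eqref{eq:occ} and \eqref{eq:holder} give
\[
\EE\sum_{k<T}v_k^p\le C,\qquad\EE T\le C\delta^{-p},\qquad|S_i^k|\le C\delta^\chi v_k^{\kappa-\chi}\quad(k<T).
\]
Call $k<T$ \emph{quiet} if $v_k\le\delta^{1-\eta}$, and \emph{loud} otherwise. At quiet times, $|S_i^k|\le S_*:=C\delta^{\kappa(1-\eta)+\eta\chi}$. The bounds above imply
\begin{equation}\label{eq:loud}
\EE\sum_{k\text{ loud}}\big(|S_i^k|+S_*\big)\le C\delta^{\eta\chi/2}.
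\end{equation}
Let $n'=\lceil\log^2\delta\rceil$. Call $k$ \emph{typical} if $n'\le k<T$ and the times $k-n',\dots,k$ are all quiet.

For $k\ge n'$, run a copy of \eqref{eq:linear} from time $l=k-n'$, with the same batches and matrices. In the copy, the personal bests are frozen at their values at time $l$, and all positions start from $y_1^l$. Let $\hat S_i^k$ be the analogue of $S_i^k$ for the copy, truncated to $[-S_*,S_*]$. Given the history up to time $l$, the particles of the copy are exchangeable. Hence
\[
\EE\sum_{l<T}\big(\hat S_i^{l+n'}-\hat S_j^{l+n'}\big)=0 .
\]
The number of non-typical times below $T+n'$ is at most $(n'+1)(2+\#\{\text{loud times}\})$. By \eqref{eq:loud}, these times contribute $o(1)$ to the expected sums of both $|S_i^k|$ and $|\hat S_i^k|$.

Let $k$ be typical. By \eqref{eq:step}, between times $l$ and $k$ the personal bests move by at most $Cn'(\rho\delta^{1-\eta})^2$. The consensus point of a given batch is a Lipschitz function of the personal bests. So in this interval the consensus points of the two systems differ by at most $\rho\delta^{3/2}$. At time $k$, the two positions of particle $i$ then differ by at most $\rho\Gamma$, where
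\[
\Gamma=3\|A_i^{k-1}\cdots A_i^l\|+\delta^{3/2}\sum_{l'=l}^{k-1}\|A_i^{k-1}\cdots A_i^{l'+1}(I-A_i^{l'})\| .
\]
The variable $\Gamma$ is independent of the event $\{l<T\}$, and $\EE\Gamma^{p_0}\le C\delta^{3p_0/2}$ by \eqref{eq:decay}. If $\Gamma\le\delta^{5/4}$, then \eqref{eq:holder} gives $|S_i^k-\hat S_i^k|\le CS_*\delta^{\chi/4}$. The event $\Gamma>\delta^{5/4}$ has probability at most $C\delta^{p_0/4}\le C\delta^{\chi/4}$, and on it the difference is at most $2S_*$. Therefore
\[
\EE\sum_{k\text{ typical}}|S_i^k-\hat S_i^k|\le CS_*\delta^{\chi/4}\,\EE T\le C\delta^{\chi/4-\eta\kappa}=C\delta^{\chi/8}=o(1).\qedhere
\]
\end{proof}

\subsubsection*{Growth of the potential}

Let $T'$ be the first time $k\ge T+n$ at which the state is calm or $k\ge\zeta$. We call $[0,T']$ an \emph{epoch}. Its gain is $G=\log(\hat R_{T'}/\hat R_0)$ if $T'<\zeta$, and $G=+\infty$ otherwise. We write $G_-$ for the negative part.

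\begin{lemma}\label{l:gain}
If first $\ve$ and then $\bar R$ are chosen small, then $T'<\infty$ almost surely and
\[
\EE G_-^p\le C_pn^p\quad(p\ge1),\qquad\EE\min\{G,1/\ve\}\ge\ve/4 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: losses.} The initial state is calm, so $\hat R_0\le(1+\ve)R$. We claim that $\hat R_T\ge cR$ on $\{T<\zeta\}$. If no personal best moves by more than $R/8$ in the last step before $T$, then $R_T\ge R/2$. If $y_i$ does, then \eqref{eq:stepq} gives $|x_i^T-y_i^{T-1}|^q\ge cR$. Since $h\le1/2$ in that step, $s_T\ge|x_i^T-y_i^T|\ge\frac12|x_i^T-y_i^{T-1}|$. This proves the claim.

By Lemma \ref{l:recover}(ii), $\PP(T'>T+l)\le Ce^{-cl/n}$. By Lemma \ref{l:recover}(i), the decrease of $\log\hat R$ in one step before $\zeta$ has bounded conditional moments of all orders. Minkowski's inequality gives
\[
(\EE G_-^p)^{1/p}\le C+C_p\sum_{l\ge0}\PP(T'>T+l)^{1/p}\le C_pn .
\]

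\noindent\textbf{Step 2: the effect of the excursion.} Let $Z_i$ be the free chain started at $z_i^T$ and driven by $A_i^T,A_i^{T+1},\dots$, and let $D^i=\sum_{l\ge1}J(Z_i^l)$. Define
\[
X_{i_\pm}=|1\pm t\,e\cdot D^{i_\pm}|,\qquad X_i=\max\{1,\;t|e\cdot D^i|-1\}\quad\text{for unmarked }i.
\]
If $y_i$ moved by exactly $\rho^qD^i=tRD^i$ and the other personal bests stayed fixed, the new value of $R$ would be at least $X_iR$.

On $\Omega_i$ we define an error $\mathcal E_i$. It is $+\infty$ if $\mathcal E>1/8$, if another $\Omega_j$ occurs, or if $s_{T+n}^q>\ve^btR$. Otherwise
\[
\mathcal E_i=\frac2R\max_j\big|y_j^{T+n}-y_j^0-\one_{\{j=i\}}tRD^i\big| .
\]
Then $R_{T+n}\ge(X_i-\mathcal E_i)R$. We claim that
\begin{equation}\label{eq:error}
\EE[\min\{1,\mathcal E_i\};\Omega_i]\le Ct .
\end{equation}
On $\{\mathcal E\le1/8\}$ we can apply \eqref{eq:local} from time $T$, because $|y_j^T-o|\le2\rho^q/\ve$ and $(x_j^T-o)/\rho=z_j^T+o(1)$ is tight. The first two exceptional events have probability $O(t)$ by Lemma \ref{l:launch}(a),(b). The third one adds at most $C\ve^{-b}e^{-cn}+o(1)\le t$, by \eqref{eq:decay}. Outside these events, and up to a term that tends to zero in probability,
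\[
\mathcal E_i\le2\mathcal E+2t\sum_{l>n}|J(Z_i^l)|+2t\sum_{j\ne i}\sum_{l\ge1}|J(Z_j^l)| .
\]
Now \eqref{eq:error} follows from \eqref{eq:Dtail} and Lemma \ref{l:launch}(a),(b), using $\min\{1,u\}\le u^{p_0/q}$.

\medskip\noindent\textbf{Step 3: averaging.} Let $\vartheta=t^{(1-a)/3}$ and $H=\vartheta^{-1/2}\le1/\ve$. For small $\ve$ we have $2t\le\vartheta\le\vartheta_0$. Define $g(X)=\min\{\log X,H\}$ for $X\ge\vartheta$, and $g(X)=-H$ for $X<\vartheta$. Then $|g|\le H$. Let $\bar G$ be $G$ truncated to $[-H,H]$. Since $H$ is at least a fixed power of $1/\ve$, Step 1 with large $p$ gives $\EE\min\{G,H\}\ge\EE\bar G-t$.

The events $\Omega_i\cap\{\mathcal E_i\le\vartheta/2\}$ are disjoint, and their union has probability at least $1-Ct/\vartheta$. On the $i$-th one,
\[
\bar G\ge g(X_i)-2\mathcal E_i/\vartheta-\ve .
\]
This is trivial if $X_i<\vartheta$. If $X_i\ge\vartheta$, then $R_{T+n}\ge\vartheta R/2\ge tR$. So the state at time $T+n$ is calm and $T'=T+n$, and we use $\log(X_i-\mathcal E_i)\ge\log X_i-2\mathcal E_i/\vartheta$. By \eqref{eq:error}, the strong Markov property and Lemma \ref{l:launch}(c),
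\begin{equation}\label{eq:average}
\EE\min\{G,H\}\ge\sum_iw_i\,\EE_\pi g(X_i)-Ct\vartheta^{-3/2},
\end{equation}
where under $\EE_\pi$ the variable $X_i$ is computed from a free chain with initial law $\pi$.

For unmarked $i$ we have $g(X_i)\ge0$, and Lemma \ref{l:D}(ii) gives $\EE_\pi g(X_i)\ge ct^{\kappa/q}\ge t^a$. For marked particles, we may replace $\EE_\pi g(X_i)$ by
\[
\tfrac12\,\EE_\pi\big[g(|1+t\,e\cdot D|)+g(|1-t\,e\cdot D|)\big].
\]
In case (R) this changes the sum by at most $CtH$, by Lemma \ref{l:launch}(d). In case (S) it changes nothing, because $J$ is odd and $\pi$ is even. By \eqref{eq:Dtail}, removing the upper truncation from $g$ changes this expression by at most $Ce^{-cH}\le t$. For $X<\vartheta$ we have $-H\ge\log X-X^{-1/2}$. So the expression is at least $\EE_\pi\phi(t|e\cdot D|)-t$, which is at least $t^a-t$ by the choice of $t$.

Finally, $\sum_iw_i=1+O(t)$ by Lemma \ref{l:launch}, and $t\vartheta^{-3/2}=t^{(1+a)/2}$ is negligible compared with $t^a$. Hence the right-hand side of \eqref{eq:average} is at least $t^a/4\ge\ve/4$.
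\end{proof}

We can now prove \eqref{eq:goal}. By Lemma \ref{l:recover}(ii), the process almost surely reaches a calm state or the time $\zeta$. From that calm state run consecutive epochs, with gains $G_1,G_2,\dots$, and set $G_j=+\infty$ once $\zeta$ has occurred. By Lemma \ref{l:gain}, the variables $\min\{G_j,1/\ve\}$ have conditional means at least $\ve/4$ and bounded conditional second moments. By the strong law of large numbers for martingales, their partial sums tend to $+\infty$ almost surely. On $\{\zeta=\infty\}$ this makes $\hat R_k$ unbounded, which contradicts $\hat R_k\le\bar R$. This proves \eqref{eq:goal}, first in case (R) and then in case (S). Proposition \ref{p:collapse} follows. \qed

\subsection{Proof of Theorem \ref{t:main}, Corollary \ref{c:selection} and Proposition \ref{p:full}}

\begin{proof}[Proof of Theorem \ref{t:main}]
By Propositions \ref{p:capture} and \ref{p:collapse}, from every admissible state all personal bests converge to $x^*$ almost surely. So does their convex combination $\bar y^k$. By \eqref{eq:down},
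\[
\EE V_{p_0}(x_i^{k+1}-x^*)\le(1-c)\,\EE V_{p_0}(x_i^k-x^*)+C\,\EE|\bar y^k-x^*|^{p_0}.
\]
The last term tends to zero by bounded convergence. Hence $\EE|x_i^k-x^*|^{p_0}\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:selection}]
Discarding particles preserves admissibility. For each $k$, consider the system that starts from the state at time $k$, uses the same randomness as long as possible, and discards nothing. It has more than $M$ particles, so its personal bests converge to $x^*$ almost surely. Only finitely many particles are ever discarded, so the true system eventually coincides with one of these countably many systems.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:full}]
Choose $\delta>0$ such that $\F>\max_i\F(y_i^0)$ on $B(\bar y^0,\delta)$. As long as no personal best has moved, the vectors $x_i^k-\bar y^0$ are independent free chains. With positive probability, the first step brings all of them as close to $0$ as we wish. By \eqref{eq:decay} and Markov's inequality, they then stay in $B(0,\delta)$ forever with positive probability. On this event no personal best moves.
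\end{proof}

\subsection{Proof of Theorem \ref{t:trap}}

Choose $p>2m$ with $\Lambda(p)<0$. Choose $\varrho\le\ve$ such that $\F$ is strongly convex on $\mathcal B=B(x^\dagger,\varrho)$, and take $K\supset\mathcal B$. Let $T$ be the first time at which a position lies outside $\mathcal B$. Before $T$, the personal bests stay in $\mathcal B$, and their values do not increase, by convexity. Set
\[
u_k=\one_{\{k<T\}}\sum_i\big(\F(y_i^k)-\F(x^\dagger)\big),\qquad R_k=\max_i|y_i^k-x^\dagger| .
\]
Then $u_k$ is non-increasing, and $R_k^2\asymp u_k\le C\delta_0^2$ for $k<T$.

\medskip\noindent\textbf{Step 1.} The vector $x_i^{k+1}-y_i^{k+1}$ is a multiple of $x_i^{k+1}-y_i^k$ by a factor in $[0,1]$. So \eqref{eq:down} gives
\[
\EE_kV_p(x_i^{k+1}-y_i^{k+1})\le(1-c)V_p(x_i^k-y_i^k)+Cr_k^p .
\]
Sum over $k<\tau=T\wedge n$, and use $x_i^0=y_i^0$ and $s_k\le r_k+2\max_i|x_i^k-y_i^k|$. We get $\EE\sum_{k<\tau}s_k^p\le C\,\EE\sum_{k<\tau}r_k^p$. If $s_k>LR_k$, then $r_k\le2s_k/L$. For a large fixed $L$ these terms can be absorbed on the left, and so
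\begin{equation}\label{eq:trap}
\EE\sum_{k<\tau}s_k^p\le C\,\EE\sum_{k<\tau}r_k^p\one_{\{s_k\le LR_k\}} .
\end{equation}

\noindent\textbf{Step 2.} Suppose that $k<T$, $r_k>0$ and $s_k\le LR_k$. Let $i$ attain $R_k$. Then $|\nabla\F(y_i^k)|\ge cR_k$ and $r_k/2\le\ell_i\le LR_k$. For a small fixed $\eta>0$, consider the ball of radius $\eta\ell_i/2$ centred at $y_i^k-\eta\ell_i\nabla\F(y_i^k)/|\nabla\F(y_i^k)|$. By Taylor's formula, $\F\le\F(y_i^k)-cR_kr_k$ on this ball. By Lemma \ref{l:batch}, $x_i^{k+1}$ lands in it with probability at least $c$.

On that event $u_k-u_{k+1}\ge c(R_kr_k)^{m+1}$. If $T>k+1$, this follows from convexity and Assumption \ref{ass:h}. If $T=k+1$, it holds because $u_{k+1}=0$. Let $\mu=(p-2m)/2>0$. Using $p\ge m+1$ and $r_k\le2R_k$, we obtain
\[
\EE_k[u_k^\mu-u_{k+1}^\mu]\ge c\,u_k^{\mu-1}\,\EE_k[u_k-u_{k+1}]\ge cR_k^{p-m-1}r_k^{m+1}\ge c\,r_k^p .
\]
The right-hand side of \eqref{eq:trap} is therefore at most $Cu_0^\mu\le C\delta_0^{p-2m}$, for every $n$.

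\medskip\noindent\textbf{Step 3.} For small $\delta_0$ we have $R_k\le\varrho/2$ before $T$. So $T=k+1$ requires $\Xi_ks_k\ge\varrho/2$. By Markov's inequality,
\[
\PP(T<\infty)\le C\varrho^{-p}\,\EE\sum_{k<T}s_k^p\le C\varrho^{-p}\delta_0^{p-2m}.
\]
This is less than $\ve$ if $\delta_0$ is small. \qed

\end{document}
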